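# Instance-Optimal Optimization of Expensive Nested Grey-Box Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nested grey-box problems, in which $m$ unknown functions from reproducing kernel Hilbert spaces are connected by known white-box maps. Existing regret bounds see these maps only through Lipschitz constants, so they do not say what knowing the maps is worth. We answer this question instance by instance, with no assumption on the maps. An explicit convex program determines how many noisy evaluations are needed to detect infeasibility, to certify a lower bound, or to resolve every decision that may be optimal. At a fixed signal-to-noise ratio, one algorithm is within a factor $\tilde O(m)$ of every method that is valid under a ten times larger norm bound, even a method tailored to the instance. The factor $m$ and some slack in the norm are both necessary. The dual of the algorithm's design problem gives instance-wise bounds on cumulative regret and violation. On finite domains, it also identifies the optimal decision within a factor of the change-of-measure lower bound that is polynomial in $m$ and in logarithms. For Matérn kernels the program reduces to an integral, which shows how the white-box formulas change the exponent of the sample complexity.

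## 1 Introduction

Many expensive objectives are only partly unknown. In a process flowsheet, the balances, prices and switching rules are given by formulas, while a few units can only be probed by experiment.

Xu, Jiang, Svetozarevic and Jones [1] model such problems by nested grey-box functions whose black-box elements can be evaluated separately. They prove that an optimistic algorithm has the regret bound of black-box Bayesian optimization, up to Lipschitz factors, and that it detects infeasibility. Three questions remain.

- **What is the white-box structure worth?** Problems with the same graph, kernels and Lipschitz constants receive the same bound, even when one is far easier.
- **What if a white-box element is discontinuous?** This case motivates [1], but the analysis there excludes it.
- **Could another method use the structure better?** No lower bound is given.

This paper addresses all three. Its contributions are as follows.

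- We define the *cost* of a grey-box task by a convex program, and prove that every valid method must pay it (Theorem 7.1). One algorithm pays at most $\tilde O(m)$ times as much, for general kernels and arbitrary white-box maps (Theorem 7.2).
- For every set of decisions, we bound the number of plays in that set by the cost of ruling it out (Corollary 8.3). This gives instance-wise regret and violation bounds.
- On finite domains, we identify the optimal decision with a nearly instance-optimal budget (Theorem 9.1).
- We compute the cost for Matérn kernels (Theorem 10.1), and show that three natural strengthenings of our results are false (Proposition 10.2).

The results concern the number of evaluations. We make no claim of computational efficiency.

## 2 Related work

Bayesian optimization of composite functions and function networks was developed in [2, 3]. Regret bounds for such models appear in [1, 4, 5, 6, 7], and [5] proves worst-case lower bounds for noise-free cascades. These analyses propagate errors through Lipschitz-type constants.

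A second line of work studies instance-wise complexity. The change-of-measure lower bound goes back to Chernoff [8]. With finitely many unknown means, it is attained as the error probability tends to zero [9]. General finite-time results carry extra terms that grow with the number of unknowns [10, 11]. The formulation closest to ours is that of Huang et al. [12], where each payoff is a known function of finitely many means. Their lower bound allows arbitrary payoff maps. Their upper bound requires monotone maps and does not match it in general.

When the objective is linear in the unknown function, experimental design gives nearly matching bounds in finite dimension [13, 15] and upper bounds for kernels [14, 15]. Instance-dependent results are also known for Matérn bandits [16] and certified Lipschitz optimization [17, 18]. Table 1 summarizes the comparison.

**Table 1.** Comparison with the closest results.

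| Works | Unknowns | Known maps | Upper bound | Lower bound |
|---|---|---|---|---|
| Xu et al. [1] | nested, kernel | Lipschitz | worst case | none |
| Li and Scarlett [5] | nested, kernel, noise-free | none | worst case | worst case |
| Huang et al. [12] | finitely many means | monotone | per instance | not matched in general |
| Mason et al. [15] | one function, kernel | threshold | per instance | matched for the linear kernel |
| This paper | nested, kernel | arbitrary | per instance | matched for general kernels |

Several tools are borrowed. Our estimator is an inverse-propensity ridge estimator as in [14], tuned by a modulus of continuity as in [19]. The progress argument is a statistical analogue of the bound on decision tree depth by a product of certificate sizes [20]. Section 9 uses the random partitions of [21], randomized rounding as in replicable estimation [22], and Elfving's designs [23].

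## 3 Grey-box modelling

### 3.1 Algebraic representation

Let $\mathcal X$ be a set of decisions, and let $\phi_i:\mathcal S_i\to\mathbb R$, $i\in[m]$, be the black-box functions. The white-box part consists of known maps
$$s_i:\mathcal X\times\mathbb R^{i-1}\to\mathcal S_i,\qquad F,G:\mathcal X\times\mathbb R^m\to\mathbb R .$$
They define the objective $f$ and the constraint $g$ by
$$z_i=\phi_i\big(s_i(x,z_1,\dots,z_{i-1})\big),\qquad f(x)=F(x,z),\qquad g(x)=G(x,z).$$
Nothing is assumed about these maps. They may contain thresholds, integer rounding, or the solution of another optimization problem. The model of [1] is obtained by absorbing its white-box nodes into the maps and letting $G$ be the maximum of its constraints.

### 3.2 Trajectory representation

**Definition 3.1 (Trajectory).** A *trajectory* is any pair $w=(x,z)\in\mathcal X\times\mathbb R^m$. Write $s_i(w)=s_i(x,z_1,\dots,z_{i-1})$. The trajectory makes the $m$ *claims* $\phi_i(s_i(w))=z_i$. It is *true* if all of them hold.

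Each decision has exactly one true trajectory. Fixing a trajectory fixes all the inputs $s_i(w)$. Its claims are therefore linear in $\phi$, however irregular $f$ may be.

## 4 Problem formulation

The problem is
$$f^*=\inf\{f(x):x\in\mathcal X,\ g(x)\le0\}.$$

**Assumption 4.1.** Each $\phi_i$ lies in the reproducing kernel Hilbert space $\mathcal H_i$ of a measurable kernel with $k_i(s,s)\le1$, and $\|\phi_i\|\le B$.

A claim thus has the form $\langle\phi_i,a\rangle=z$ with $a=k_i(s,\cdot)$. We write it as $(i,a,z)$.

**Assumption 4.2.** One evaluation selects $i$ and $s\in\mathcal S_i$, and returns $\phi_i(s)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

This is the separate evaluation model of [1]. Our upper bounds only need $\sigma$-sub-Gaussian noise.

**Assumption 4.3.** For the budget $T$, there are sets $\mathcal E_i\subset\mathcal H_i$ of at most $M$ unit vectors with the following property. For every claim $(i,a,z)$ with $a\ne0$, the vector $a/\|a\|$ is within $1/(20\sqrt T)$ of $\mathcal E_i$.

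Linear, squared exponential and Matérn kernels on bounded subsets of $\mathbb R^d$ satisfy this with $\log M=O(d\log 2T)$. On finite domains, $M\le\max_i|\mathcal S_i|$.

A *method* makes adaptively chosen evaluations, stops, and returns a set $\mathcal Z$ of trajectories that it still considers possible. For example, declaring infeasibility means discarding every trajectory with $G(w)\le0$.

**Definition 4.4 (Soundness).** A method is *$\delta$-sound with radius $R$* if, for every $\psi$ with $\max_i\|\psi_i-\phi_i\|\le R$ and every trajectory $w$ that is true for $\psi$,
$$\mathbb P_\psi(\text{the method stops and }w\notin\mathcal Z)\le\delta .$$

Unless stated otherwise, $R=9B$. Every method that is valid under the norm bound $10B$ is then sound. A sound method may be designed with full knowledge of $\phi$.

**Definition 4.5 (Goal).** A *goal* $\mathcal P$ is a collection of sets of one or two trajectories. A set $\mathcal Z$ *meets* $\mathcal P$ if no $p\in\mathcal P$ is contained in $\mathcal Z$.

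Two goals are of main interest. Both grow with a level $\tau\in\mathbb R\cup\{\infty\}$.

1. **Bounds and infeasibility.** For $A\subset\mathcal X$, let $\mathcal R(A,\tau)$ consist of the singletons $\{w\}$ with $x\in A$, $G(w)\le0$ and $F(w)\le\tau$. Meeting $\mathcal R(\mathcal X,\tau)$ certifies that every feasible decision has value above $\tau$. Meeting $\mathcal R(\mathcal X,\infty)$ certifies infeasibility.
2. **Global solution.** Let $\mathcal V(\epsilon,\tau)$ consist of the pairs $\{w,w'\}$ with a common decision such that $G(w)\le0$, $F(w)\le\tau$, and either $F(w')>F(w)+\epsilon$ or $G(w')>\epsilon$.

To interpret the second goal, suppose that $\mathcal Z$ contains the true trajectories and meets $\mathcal V(\epsilon,f^*)$. Consider the decisions that have a trajectory in $\mathcal Z$ with $G\le0$ and $F\le f^*$. They include all global minimizers, and each satisfies $f\le f^*+\epsilon$ and $g\le\epsilon$.

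A *design* $\mu=(\mu_i)$ is a finite measure on the disjoint union of the $\mathcal S_i$. Write $|\mu|$ for its mass, and $\|h\|_\mu^2=\int h^2d\mu_i$ for $h\in\mathcal H_i$.

**Definition 4.6 (Cost).** With $\inf\emptyset=\infty$, let
$$J_\mu(w)=\sum_{\text{claims }(i,a,z)\text{ of }w}\inf\big\{\|h\|_\mu^2:\ h\in\mathcal H_i,\ \|h\|\le R,\ \langle\phi_i+h,a\rangle=z\big\},$$
$$\mathsf C_R(\mathcal P)=\inf\Big\{|\mu|:\ \sum_{w\in p}J_\mu(w)\ge1\ \text{ for all }p\in\mathcal P\Big\}.\tag{1}$$
We write $\mathsf C=\mathsf C_{9B}$ and $\mathsf C(A,\tau)=\mathsf C(\mathcal R(A,\tau))$.

The function $J_\mu(w)$ is concave, nondecreasing and positively homogeneous in $\mu$, so (1) is a convex program. It depends on the unknown $\phi$.

## 5 Learning of the black-box functions

The confidence intervals in [1] are inflated by the information gain, which can be polynomial in $T$. We construct intervals that avoid this loss. Set
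$$\bar\sigma^2=B^2+\sigma^2,\qquad L=\log_2(2T),\qquad \Lambda=2^{15}\bar\sigma^2\log\frac{2mML}{\delta},\qquad K=4mL\Lambda .$$

A *cell* is a pair $c=(i,e)$ with $e\in\mathcal E_i$. It stores a centre $b_c$, a radius $r_c$, and two sums $Y_c,\Theta_c$. Initially $r_c=B$ and the other three are zero.

Assign each claim $(i,a,z)$ to the cell $(i,e)$ with $e$ nearest to $a/\|a\|$, or to any cell of $\phi_i$ if $a=0$. The claim is *plausible* if
$$\big|z-\|a\|\,b_c\big|\le\tfrac32\|a\|\,r_c .$$
Let $\mathcal Z_t$ be the set of trajectories whose claims were all plausible at the start of each of the steps $1,\dots,t$.

At step $t$, the *gain* of the cell $c=(i,e)$ under a probability design $\pi$ is
$$\theta_t(\pi,c)=\frac1\Lambda\inf\big\{\|h\|_\pi^2:\ h\in\mathcal H_i,\ \|h\|\le9B,\ \langle h,e\rangle=3r_c\big\}.\tag{2}$$
It is concave in $\pi$ and does not involve $\phi$. Let $\theta_t(\pi,w)$ be the sum of the gains over the claims of $w$.

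Step $t$ draws $(i^t,s^t)$ from a probability design $\pi_t$ and observes $y^t$. Every cell $c=(i,e)$ with $\theta=\theta_t(\pi_t,c)>0$ is then updated. Define
$$V=\int k_i(s,\cdot)\otimes k_i(s,\cdot)\,d\pi_{t,i}(s),\qquad\lambda=\frac{\Lambda\theta}{81B^2},\qquad\omega=\theta\,(V+\lambda I)^{-1}e .$$
Add $\theta$ to $\Theta_c$, and add $X_t=\omega(s^t)y^t\mathbf 1\{i^t=i\}$ to $Y_c$. If now $\Theta_c\ge1$, the current *stage* of the cell ends. In that case, set $b_c$ to the multiple of $r_c/6$ nearest to $Y_c/\Theta_c$, halve $r_c$, and reset both sums to zero.

**Lemma 5.1.** Every radius is at least $B/\sqrt T$. Each cell has at most $L$ stages and gains less than $2$ in each. Hence $\sum_{t\le T}\theta_t(\pi_t,c)<2L$.

*Proof.* Taking $h=3r_ce$ in (2) gives $\theta\le9r_c^2/\Lambda\le1$, so a stage gains less than $2$. A stage with radius $r$ can end only if $9r^2T\ge\Lambda$, which forces $r\ge2B/\sqrt T$. The bounds on the radius and on the number of stages follow. ∎

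**Lemma 5.2.** There is an event $\Omega$ of probability at least $1-\delta$ on which $|\langle\phi_i,e\rangle-b_c|\le r_c$ for all cells $c=(i,e)$ at all steps.

*Proof.* The inequality holds initially. Fix a cell and its stage with radius $r$, and consider one update.

Every $h$ with $\langle h,e\rangle=3r$ satisfies $\|h\|_{\pi_t}^2+\lambda\|h\|^2\ge\Lambda\theta$. This follows from (2) if $\|h\|\le9B$, and from the choice of $\lambda$ otherwise. The minimum of the left side over such $h$ is $9r^2/\langle e,(V+\lambda I)^{-1}e\rangle$. Therefore
$$\|\omega\|_{\pi_t}^2+\lambda\|\omega\|^2=\theta^2\langle e,(V+\lambda I)^{-1}e\rangle\le\frac{9\theta r^2}{\Lambda},\qquad\text{so}\qquad\|\omega\|\le\frac{27rB}{\Lambda}.\tag{3}$$
Let $\mathbb E_t$ denote expectation given the past. Since $\mathbb E_tX_t=\langle V\omega,\phi_i\rangle$ and $V\omega=\theta e-\lambda\omega$,
$$\big|\mathbb E_tX_t-\theta\langle\phi_i,e\rangle\big|\le\lambda\|\omega\|B\le\theta r/3.\tag{4}$$

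Let $u=\pm\Lambda/(1296\bar\sigma^2r)$. By (3), $\xi:=|u\,\omega(s)|\bar\sigma\le1/2$ for all $s$. Given $(i^t,s^t)=(i,s)$, the expectation of $e^{uX_t}$ is at most $e^\alpha$, where
$$\alpha=u\,\omega(s)\phi_i(s)+u^2\omega(s)^2\sigma^2/2,\qquad|\alpha|\le5\xi/4\le1 .$$
Thus $e^\alpha\le1+\alpha+\alpha^2\le1+u\,\omega(s)\phi_i(s)+3\xi^2$. Averaging over $\pi_t$ and using (3) gives
$$\mathbb E_t\,e^{u(X_t-\mathbb E_tX_t)}\le\exp\big(27u^2\bar\sigma^2r^2\theta/\Lambda\big).$$
The steps of the stage and their gains are predictable, and the gains sum to less than $2$. Markov's inequality for the exponential supermartingale gives
$$\mathbb P\Big(\Big|\sum_{t\text{ in the stage}}(X_t-\mathbb E_tX_t)\Big|\ge\frac r{12}\Big)\le2\exp\Big(-\frac{|u|r}{12}+\frac{54u^2\bar\sigma^2r^2}\Lambda\Big)=2e^{-\Lambda/(31104\bar\sigma^2)}\le\frac{\delta}{mML}.$$

Let $\Omega$ be the event that no such deviation occurs in any stage of any cell. On $\Omega$, when a stage ends we have $\Theta_c\ge1$. The bias (4), the deviation and the rounding then contribute at most $r/3+r/12+r/12=r/2$ to the error of the new centre. ∎

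The next lemma bounds the unknown quantity $J$ by the known gain.

**Lemma 5.3 (Comparison).** On $\Omega$, every true trajectory belongs to every $\mathcal Z_t$. Moreover, for all $w\in\mathcal Z_t$ and all probability designs $\pi$,
$$J_\pi(w)\le\Lambda\,\theta_t(\pi,w).$$

*Proof.* Take a claim $(i,a,z)$ with cell $c=(i,e)$ and radius $r$. By Assumption 4.3 and Lemma 5.1,
$$\big\|a-\|a\|e\big\|\le\frac{\|a\|\,r}{20B}.$$
Hence $|\langle\phi_i,a\rangle-\|a\|b_c|\le1.05\|a\|r$, and true claims are plausible.

If the claim is plausible, then $|z-\langle\phi_i,a\rangle|\le2.55\|a\|r$. Every $h$ admissible in (2) has $\langle h,a\rangle\ge\|a\|(3r-0.45r)=2.55\|a\|r$. So some multiple $\beta h$ with $|\beta|\le1$ satisfies $\langle\phi_i+\beta h,a\rangle=z$. The claim's term in $J_\pi(w)$ is therefore at most $\Lambda\theta_t(\pi,c)$. Sum over the claims. ∎

## 6 Algorithm

The algorithm receives a family of goals $(\mathcal P_\tau)$ that increases with $\tau$. Put $\rho=4mL/T$. A probability design $\pi$ *covers level $\tau$ at step $t$* if
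$$\sum_{w\in p}\theta_t(\pi,w)\ge\rho\qquad\text{for every }p\in\mathcal P_\tau\text{ with }p\subset\mathcal Z_t.\tag{5}$$

**Algorithm 1** (Covering the plausible trajectories)

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Choose $\pi_t$ that covers every level that can be covered at step $t$.
3. &emsp;Draw $(i^t,s^t)\sim\pi_t$ and evaluate $\phi_{i^t}$ at $s^t$.
4. &emsp;Update all cells as in Section 5.
5. **return** $\mathcal Z_T$.

Line 2 is well defined. Each inequality in (5) depends on $p$ only through its cells, so the levels give a finite nested family of systems of inequalities. We solve the largest solvable one, and choose $\pi_t$ arbitrarily if there is none. The centres and radii take countably many values, so all choices can be made measurably.

**Remark 6.1.** The algorithm of [1] evaluates along the single most optimistic trajectory. Algorithm 1 serves as many optimistic trajectories as it can, and may evaluate anywhere. This freedom matters. Take $k(s,s')=ss'$ on $(0,1]$, $\phi(s)=Bs$, $G=z$, and a single decision whose input is a small number $\eta$. Evaluating at $s=1$ detects infeasibility $\eta^{-2}$ times faster than evaluating on the trajectory.

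## 7 Analysis

We first show that the cost must be paid. The argument is the usual change of measure [8, 9], applied to one trajectory at a time.

**Theorem 7.1 (Lower bound).** Let $\delta\le1/20$. Suppose a method is $\delta$-sound with radius $R$, and on the instance $\phi$ it stops and meets $\mathcal P$ with probability at least $1-\delta$. Then its expected number of evaluations on $\phi$ is at least
$$\tfrac13\,\sigma^2\log(1/\delta)\,\mathsf C_R(\mathcal P).$$

*Proof.* Let $\mu$ be the expected counting measure of the evaluations on $\phi$. We may assume $|\mu|<\infty$.

Fix $p\in\mathcal P$. Some $w\in p$ is discarded with probability at least $(1-\delta)/2\ge0.475$. Let $h_1,\dots,h_m$ be admissible in the definition of $J_\mu(w)$. Then $w$ is true for $\psi=\phi+h$, so under $\psi$ it is discarded with probability at most $\delta$.

By the chain rule, the Kullback–Leibler divergence between the laws of the first $n$ steps under $\phi$ and under $\psi$ is at most $\sum_i\|h_i\|_\mu^2/(2\sigma^2)$. Apply data processing to the event that the method has stopped and discarded $w$ by step $n$, and let $n\to\infty$. The binary divergence satisfies $\mathrm{kl}(\alpha,\beta)\ge\alpha\log(1/\beta)-\log2$, so
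$$\sum_i\|h_i\|_\mu^2\ge2\sigma^2\big(0.475\log(1/\delta)-\log2\big)\ge\tfrac13\sigma^2\log(1/\delta).$$
The same lower bound holds for $J_\mu(w)$. Hence $3\mu/(\sigma^2\log(1/\delta))$ is feasible in (1). ∎

**Theorem 7.2 (Upper bound).** Let Assumptions 4.1–4.3 hold. With probability at least $1-\delta$, the output of Algorithm 1 contains every true trajectory and meets every goal $\mathcal P_\tau$ with
$$K\,\mathsf C(\mathcal P_\tau)<T .$$

*Proof.* Work on $\Omega$. True trajectories are kept by Lemma 5.3.

Suppose $K\mathsf C(\mathcal P_\tau)<T$. By adding mass, we obtain a design $\mu$ that is feasible in (1) and has $|\mu|=T/K$. Let $\pi=\mu/|\mu|$. For $p\in\mathcal P_\tau$ with $p\subset\mathcal Z_t$, Lemma 5.3 gives
$$\sum_{w\in p}\theta_t(\pi,w)\ge\frac1{\Lambda|\mu|}=\rho .$$
So level $\tau$ can be covered at every step, and each $\pi_t$ covers it.

If some $p\in\mathcal P_\tau$ were contained in $\mathcal Z_T$, it would be contained in every $\mathcal Z_t$. Its total gain would be at least $T\rho=4mL$. But $p$ makes at most $2m$ claims, and each gains less than $2L$ by Lemma 5.1. This is a contradiction. ∎

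The two theorems combine as follows.

**Corollary 7.3 (Instance optimality).** Let $\delta\le1/20$. Suppose some $\delta$-sound method meets $\mathcal P_\tau$ on $\phi$ with probability at least $1-\delta$, using $N$ evaluations in expectation. Then Algorithm 1 meets it with probability at least $1-\delta$ whenever
$$T>C\,m\Big(1+\frac{B^2}{\sigma^2}\Big)\log(2T)\log(2mML)\cdot N,$$
where $C$ is an absolute constant.

The algorithm does not need to know $\tau$. In particular, the corollary applies to the global solution goal $\mathcal V(\epsilon,f^*)$, with the same $\epsilon$ on both sides.

### 7.1 Infeasibility detection

Run Algorithm 1 with $\mathcal P_\tau=\mathcal R(\mathcal X,\tau)$. Declare infeasibility if $\mathcal Z_T$ has no trajectory with $G\le0$. A false declaration has probability at most $\delta$, and Corollary 7.3 shows that detection is nearly as fast as possible on each infeasible instance. Doubling $T$ with summable error probabilities gives a stopping rule.

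The test in [1] requires one constraint to be violated everywhere by a margin, and an information gain of order $o(\sqrt T)$. Neither is needed here.

## 8 Extension to Cumulative Regret

Assume the problem is feasible, and keep $\mathcal P_\tau=\mathcal R(\mathcal X,\tau)$. Good decisions can be read off from a level that the algorithm fails to cover.

**Lemma 8.1.** Suppose level $\tau$ cannot be covered at step $t$. Then there is a finitely supported distribution $q$ on $\{w\in\mathcal Z_t:G(w)\le0,\ F(w)\le\tau\}$ such that
$$\sum_wq(w)\,\theta_t(\pi,w)\le\rho\qquad\text{for every probability design }\pi .$$

*Proof.* Keep one trajectory for each list of cells that occurs. Consider the vectors that are coordinatewise at most $(\theta_t(\pi,w))_w$ for some $\pi$. By concavity they form a convex set, and this set does not contain $(\rho,\dots,\rho)$. Take a separating hyperplane. Its normal is nonnegative because the set is closed downwards. Normalize it to obtain $q$. ∎

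Fix a finite grid $\mathcal T$ of levels that contains $\infty$. Its size enters no bound, and it serves only to make minima exist. Let $\tau^*$ be the least level in $\mathcal T$ for which some feasible $x$ has $f(x)\le\tau^*$.

After Algorithm 1 ends, let $\hat\tau$ be the least level in $\mathcal T$ that could not be covered at some step. Take $q$ from Lemma 8.1 at the first such step, draw a trajectory from $q$, and *recommend* its decision $\hat x$. If there is no such level, recommend any decision.

**Theorem 8.2.** For every $A\subset\mathcal X$,
$$\mathbb P(\hat x\in A)\le\delta+\frac{K\,\mathsf C(A,\tau^*)}{T}.$$

*Proof.* Work on $\Omega$. Some true trajectory has $G\le0$ and $F\le\tau^*$, and it lies in every $\mathcal Z_t$. Its total gain is less than $2mL<T\rho$. So level $\tau^*$ cannot be covered at some step, and $\hat\tau\le\tau^*$.

Let $\mu\ne0$ be feasible for $\mathsf C(A,\tau^*)$, and let $\pi=\mu/|\mu|$. By Lemma 5.3, each $w$ in the support of $q$ whose decision lies in $A$ has $\theta_t(\pi,w)\ge1/(\Lambda|\mu|)$. By Lemma 8.1, these trajectories have $q$-probability at most $\rho\Lambda|\mu|=K|\mu|/T$. Take the infimum over $\mu$. ∎

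In the protocol of [1], each round also plays a decision $x^t$. Split time into blocks of lengths $2^j$, $j\ge0$. In block $j$, run Algorithm 1 afresh with $\delta=4^{-j-1}$, and play the recommendation of block $j-1$. The play in block $0$ is arbitrary. This uses one evaluation per round.

**Corollary 8.3.** Let $T\ge2$ and $K'=2K\log_2T$, with $K$ evaluated at $\delta=T^{-2}$. For every $A\subset\mathcal X$,
$$\mathbb E\,\#\{t\le T:x^t\in A\}\le2+K'\,\mathsf C(A,\tau^*).$$
Consequently, if $f\le\tau^*+\Delta$ and $A_\epsilon=\{f>\tau^*+\epsilon\}$, then
$$\mathbb E\sum_{t\le T}[f(x^t)-\tau^*]^+\le\int_0^\Delta\min\{T,\ 2+K'\mathsf C(A_\epsilon,\tau^*)\}\,d\epsilon.\tag{6}$$
If $g\le\Delta$, the same bound holds for the cumulative violation, with $\{g>\epsilon\}$ in place of $A_\epsilon$.

*Proof.* Block $0$ contributes at most $1$. If $2^{j+1}\le T$, block $j+1$ contributes at most $2^{j+1}\big(4^{-j-1}+K\mathsf C(A,\tau^*)/2^j\big)$. Sum over $j$. Integrating over $\epsilon$ gives the remaining statements. ∎

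By Theorem 7.1, $\mathsf C(A,\tau^*)$ is what a sound method must pay to show that no feasible decision in $A$ reaches the level $\tau^*$. For Lipschitz problems, it also bounds methods that give no certificate. Write $f_\psi$ for the objective under $\psi$, and consider the condition
$$|F(w)-f_\psi(x)|\le\kappa\max_i|z_i-\psi_i(s_i(w))|\qquad\text{for all }w=(x,z).\tag{7}$$

**Proposition 8.4.** Let $G\equiv0$, and let (7) hold whenever $\max_i\|\psi_i\|\le10B$. Suppose a method uses $N$ evaluations and, on every such $\psi$, returns an $\epsilon/2$-optimal decision of the problem restricted to $A_\epsilon$ with probability at least $39/40$. Then
$$N\ge\tfrac12\sigma^2\,\mathsf C(A_\epsilon,\tau^*)-mn_0,\qquad n_0=\lceil32\sigma^2\kappa^2\epsilon^{-2}\log(80m)\rceil .$$

*Proof.* Let $\hat x\in A_\epsilon$ be the decision returned. For $i=1,\dots,m$, let $\hat z_i$ be the mean of $n_0$ evaluations at $s_i(\hat x,\hat z_1,\dots,\hat z_{i-1})$. By (7), $\hat v=F(\hat x,\hat z)$ is within $\epsilon/4$ of $f_\psi(\hat x)$ with probability at least $39/40$.

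Discard the trajectories with $x\in A_\epsilon$ and $F<\hat v-3\epsilon/4$. This method is $1/20$-sound. On $\phi$, with probability at least $39/40$, we have $\hat v-3\epsilon/4\ge f(\hat x)-\epsilon>\tau^*$, so it meets $\mathcal R(A_\epsilon,\tau^*)$. Apply Theorem 7.1. ∎

So for each fixed Lipschitz structure, the cost in Theorem 8.2 is unavoidable in the worst case over decision subsets and over instances of norm at most $10B$.

**Remark 8.5.** The proofs of Theorems 7.2 and 8.2 use only Assumptions 4.1–4.3 and the fact that a trajectory makes at most $m$ claims $(i,a,z)$. The vectors $a$ may be arbitrary, and several claims may concern the same $\phi_i$, each with its own term in $J$.

## 9 Extension to Identification of the Optimal Decision

So far, each decision has been compared with a level. Comparing two decisions directly can be cheaper, because uncertainty common to both may cancel. We now compete with such methods as well.

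Let $\mathcal X$ be finite, $|\mathcal S_i|\le M$ and $k_i(s,s)>0$. Let $\vartheta$ be the least nonzero angle between two lines spanned by features $k_i(s,\cdot)$ of the same kernel, or $\pi/2$ if there is none. Suppose $x^*$ is the unique optimal decision. Call $h=(h_i)$ an *alternative* if $\max_i\|h_i\|\le R$ and $x^*$ is not the unique optimal decision for $\phi+h$. Define
$$\mathsf D_R=\inf\Big\{|\mu|:\ \sum_i\|h_i\|_\mu^2\ge1\text{ for every alternative }h\Big\}.$$
We have $\mathsf D_R\le\mathsf D_\infty$, and $2\sigma^2\mathsf D_\infty$ is the characteristic time of [9, 12], with ties counted as alternatives.

**Theorem 9.1.** Let $\delta\le1/20$.

(a) Suppose a method names $x^*$ with probability at least $1-\delta$ on $\phi$, and with probability at most $\delta$ on $\phi+h$ for every alternative $h$. Then it uses at least $\sigma^2\log(1/\delta)\,\mathsf D_R$ evaluations in expectation on $\phi$.

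(b) For $N>0$, let $\mathcal L=\log\big(2mM(1+\bar\sigma^2N)/\sin\vartheta\big)$. There are a radius $R=O(m^3\mathcal L^3B)$ and an algorithm with budget
$$O\big(m^8\mathcal L^{10}(1+\bar\sigma^2N)\log(1/\delta)\big)$$
that names $x^*$ with probability at least $1-\delta$ on every instance with $\mathsf D_R<N$.

The implied constants are absolute. Part (b) is a fixed-budget guarantee and provides no stopping rule.

*Proof.* Part (a) follows from the computation in Theorem 7.1, with $1-\delta$ in place of $0.475$.

For (b), we round the black-box outputs at all scales, so that the value of $x^*$ can be learned exactly, and then apply Theorem 8.2. Put
$$P=80mH(1+\log M),\qquad\gamma=\frac1{40mP},\qquad\Gamma=\frac{120mH}{\gamma},\qquad R=9B\Gamma,$$
where $H$ is the least positive integer for which $2^H\sin\vartheta>1+R\sqrt N$. Then $H=O(\mathcal L)$ and $\Gamma=O(m^3\mathcal L^3)$. We omit the index $i$ when treating one black-box function, and write $k_s=k(s,\cdot)$.

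**Step 1: widths.** On the finite-dimensional space $\mathcal H$, define the norms
$$W_\mu(a)=\max\{\langle a,h\rangle:\|h\|_\mu\le1,\ \|h\|\le R\},\qquad W(a)=\max\{\langle a,h\rangle:\|h\|_\infty\le N^{-1/2},\ \|h\|\le R\}.$$
If $|\mu|\le N$, then $W\le W_\mu$. Conversely, each $a$ has a design $\nu_a$ of mass $N$ with $W_{\nu_a}(a)\le W(a)$. Indeed, convex duality gives
$$W(a)=\min_\alpha\Big\{N^{-1/2}\|\alpha\|_1+R\Big\|a-\sum_s\alpha_sk_s\Big\|\Big\}.$$
Take $\nu_a=N|\alpha|/\|\alpha\|_1$ for a minimizer $\alpha$, and apply Cauchy–Schwarz. If $\alpha=0$, any design works.

Let $v_s=k_s/W(k_s)$, and define the pseudometric $d(s,s')=\min_\pm W(v_s\pm v_{s'})$. Since $\min(R,N^{-1/2})\|a\|\le W(a)\le R\|a\|$, every nonzero distance is at least $\sin\vartheta/(1+R\sqrt N)>2^{-H}$.

**Step 2: the rounded problem.** Independently for each black-box function, draw a uniformly random order on $\mathcal S$. For $j\in[H]$, also draw independent uniform variables $\varrho_j\in[2^{-j-1},2^{-j}]$ and $U_j\in[0,1)$.

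Let $c_j(s)$ be the first point within distance $\varrho_j$ of $s$. Let $p_j(s)$ be whichever of $\pm v_{c_j(s)}$ is nearer to $v_s$ in the norm $W$, and put $p_0(s)=0$. Then $W(v_s-p_j(s))\le2^{-j}$ and $p_H(s)=v_s$. The increments $\ell_j(s)=p_j(s)-p_{j-1}(s)$ satisfy $W(\ell_j(s))\le3\cdot2^{-j}$.

Define the odd function
$$\mathrm{rd}_j(y)=\operatorname{sign}(y)\,\gamma2^{-j}\big\lfloor 2^j|y|/\gamma+U_j\big\rfloor ,$$
which differs from $y$ by at most $\gamma2^{-j}$.

A trajectory of the rounded problem consists of a decision and, for each black-box function, numbers $y_0,\dots,y_{H-1}$. Put $y_H=0$. At the input $s$, it makes the $2H$ claims
$$\langle\phi,v_s-p_{j-1}(s)\rangle=y_{j-1},\qquad\langle\phi,\ell_j(s)\rangle=y_{j-1}-y_j,\qquad j\in[H].$$
The output passed to the original white-box maps, including those that determine later inputs, is
$$\tilde z=W(k_s)\sum_{j=1}^H\mathrm{rd}_j(y_{j-1}-y_j).$$
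Let $w^*$ be the true trajectory of $x^*$ in this problem, with inputs $s_i^*$ and outputs $\tilde z_i^*$.

**Step 3: stability at $w^*$.** We show that with probability at least $9/10$, the following hold for every black-box function and every $j\in[H]$.

- (i) $c_j(s)=c_j(s^*)$ whenever $d(s,s^*)\le2^{-j}/P$.
- (ii) $\mathrm{rd}_j$ is constant within distance $3\cdot2^{-j}/\Gamma$ of $\langle\phi,\ell_j(s^*)\rangle$.

The input $s_i^*$ depends only on the random choices for earlier functions, so we may treat it as fixed.

For (i), let $\eta=2^{-j}/P$, and let $c$ be the first point with $d(c,s^*)\le\varrho_j+\eta$. If $d(c,s^*)\le\varrho_j-\eta$, then (i) holds. Otherwise $\varrho_j$ is within $\eta$ of $d(c,s^*)$, and $c$ precedes all other points that are at least as close to $s^*$. For the $n$-th nearest point, this has probability at most $4/(Pn)$. Summing over $n$, $j$ and $i$ gives at most $4mH(1+\log M)/P=1/20$.

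Property (ii) fails with probability at most $6/(\Gamma\gamma)$ over $U_j$. Summing over $j$ and $i$ again gives $1/20$. From now on, assume (i) and (ii).

**Step 4: a cheap design.** Let $\mu^*$ be feasible for $\mathsf D_R$ with $|\mu^*|\le N$, and set
$$\bar\mu=\mu^*+\sum_{i,j}\nu_{\ell_j(s_i^*)},\qquad\mu=\Gamma^2\bar\mu .$$
Let $w$ be a trajectory of the rounded problem with $J_\mu(w)<1$, where $J$ has its default radius $9B$. Let $x$ be its decision and $\tilde z$ its outputs. We will construct a small $h$ for which both $(x,\tilde z)$ and $(x^*,\tilde z^*)$ are true trajectories of $\phi+h$ in the original problem.

Multiplying the perturbations in $J_\mu(w)$ by $\Gamma$ shows that every claim of $w$ about a vector $a$ has error at most $W_{\bar\mu}(a)/\Gamma$.

Fix a black-box function, with inputs $s$ in $w$ and $s^*$ in $w^*$. Put
$$E=\frac{\tilde z}{W(k_s)}-\langle\phi,v_s\rangle,\qquad E^*=\frac{\tilde z^*}{W(k_{s^*})}-\langle\phi,v_{s^*}\rangle .$$
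Then $|E^*|\le\gamma$. Replacing $v_s$ by $-v_s$ changes the signs of $p_j(s)$, $y_j$ and $E$, because $\mathrm{rd}_j$ is odd. So we may assume that $u=v_s-v_{s^*}$ satisfies $W(u)=d(s,s^*)$.

Let $n$ be the largest $j\in[H]$ with $W(u)\le2^{-j}/P$, or $0$ if there is none. For $1\le j\le n$, property (i) gives $p_j(s)=\pm p_j(s^*)$. The sign is positive, since $W(p_j(s)-p_j(s^*))\le1+W(u)<2$. So $w$ and $w^*$ share their first $n$ increments. The claims of $w$ about these have error at most $3\cdot2^{-j}/\Gamma$, and by (ii) they round to the same values as in $w^*$.

If $u=0$, it follows that $E=E^*$. Otherwise $n<H$ and $2^{-n}<2PW(u)$. In each trajectory the remaining rounded terms sum to its $y_n$, up to an error $\gamma2^{-n}$. Also
$$W_{\bar\mu}(v_s-p_n(s))\le W_{\bar\mu}(u)+\sum_{j>n}W_{\bar\mu}(\ell_j(s^*))\le W_{\bar\mu}(u)+3\cdot2^{-n}.$$
Hence $|E-E^*|\le W_{\bar\mu}(u)/\Gamma+(2\gamma+3/\Gamma)2^{-n}$. Since $3/\Gamma\le\gamma$, in both cases
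$$|E-E^*|\le W_{\bar\mu}(u)/\Gamma+6\gamma P\,W(u).\tag{8}$$

For every real $\zeta$ we have $\big|1-|\zeta|\big|\le W(v_s-\zeta v_{s^*})$. The triangle inequality then gives $d(s,s^*)\le2W(v_s-\zeta v_{s^*})$. So every $a=\alpha u+\beta v_{s^*}$ satisfies
$$|\alpha|W(u)\le2W(a),\qquad|\beta|\le3W(a).$$
Using $W\le W_{\mu^*}$, $W_{\bar\mu}\le W_{\mu^*}$ and $W_{\bar\mu}(v_{s^*})\le3$, we also get $|\alpha|W_{\bar\mu}(u)\le10W_{\mu^*}(a)$. With (8), these give
$$|\alpha(E-E^*)+\beta E^*|\le\Big(\frac{10}\Gamma+12\gamma P+3\gamma\Big)W_{\mu^*}(a)\le\frac{W_{\mu^*}(a)}{2m}.$$
By the Hahn–Banach theorem, there is $h\in\mathcal H$ with
$$\langle h,v_s\rangle=E,\qquad\langle h,v_{s^*}\rangle=E^*,\qquad\|h\|\le R,\qquad\|h\|_{\mu^*}\le\frac1{2m}.$$

Do this for each black-box function. Then $(x,\tilde z)$ and $(x^*,\tilde z^*)$ are both true for $\phi+h$. Since $\sum_i\|h_i\|_{\mu^*}^2<1$, the perturbation $h$ is not an alternative, and $x^*$ is the unique optimal decision for $\phi+h$.

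**Step 5: conclusion.** Taking $w=w^*$ in Step 4 shows $G(w^*)\le0$. For $x\ne x^*$, Step 4 shows that $G(w)\le0$ and $F(w)\le F(w^*)$ force $J_\mu(w)\ge1$. So in the rounded problem,
$$\mathsf C\big(\mathcal X\setminus\{x^*\},F(w^*)\big)\le\Gamma^2(1+mH)N .$$

By Remark 8.5, Theorem 8.2 applies to this problem with $m$ and $M$ replaced by $2mH$ and $2HM$. Let $\mathcal T$ contain the finitely many values of $F$ on $\mathcal Z_1$, so that $\tau^*\le F(w^*)$. Use error probability $1/20$ and the least budget $T$ with $T\ge20K\Gamma^2(1+mH)N$. Here $K=O(m\mathcal L^3\bar\sigma^2)$.

The recommendation is wrong with probability at most $1/10+1/20+1/20=1/5$. A majority vote over $O(\log(1/\delta))$ independent runs completes the proof. ∎

## 10 Discussion on Special Cases

### 10.1 Matérn kernels

Let $\mathcal S_i=[0,1]^{d_i}$, and let $k_i$ be a Matérn kernel with smoothness $\nu_i>0$. A *mesh* partitions each $\mathcal S_i$ into finitely many dyadic cubes. On a cube $Q$ of side $b$, it assigns the tolerance $\varepsilon_i(s)=\varepsilon(Q)=Bb^{\nu_i}$. Its *tube* is
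$$\{w:\ |z_i-\phi_i(s_i(w))|\le\varepsilon_i(s_i(w))\text{ for all }i\}.$$
Let $\mathsf I(\mathcal P)$ be the infimum, over meshes whose tube meets $\mathcal P$, of
$$\sum_Q\varepsilon(Q)^{-2}=\sum_{i=1}^mB^{d_i/\nu_i}\int_{\mathcal S_i}\varepsilon_i(s)^{-2-d_i/\nu_i}\,ds.\tag{9}$$
This is the price of the cheapest tolerance profile under which the white-box maps still give the desired conclusion.

**Theorem 10.1.** For every $R>0$ there is a constant $C$, depending only on the kernels and on $R/B$, such that every goal satisfies
$$C^{-1}\mathsf C_R\le\mathsf I\le Cm\big(B^{-2}+\mathsf C_R\log(2+mB^2\mathsf C_R)\big).$$

*Proof.* Omit the index $i$. The norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+d/2$ [24]. Rescaling gives two standard facts, with some constant $C_0$.

- (M1) For each $s$ and $b\le1$, there is a bump function with values in $[0,1]$, equal to $1$ at $s$, supported within $\ell_\infty$-distance $b$ of $s$, and of norm at most $C_0b^{-\nu}$.
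- (M2) On any cube $Q\subset\mathcal S$ of side $b$, the Sobolev inequality gives $\sup_Q|h|\le C_0\big(b^{-d}\int_Qh^2\big)^{1/2}+C_0b^\nu\|h\|$.

For the first inequality, choose $\alpha\le1$ with $C_0\alpha^\nu R\le B/2$. Given a mesh, spread mass $4C_0^2\alpha^{-d}\varepsilon(Q)^{-2}$ uniformly over each cube $Q$. Suppose $\|h\|\le R$ and $|h(s)|>\varepsilon(Q)$ for some $s\in Q$. Applying (M2) to a subcube of side $\alpha b$ containing $s$ gives $\|h\|_\mu^2\ge1$. So $J_\mu\ge1$ outside the tube, and $\mu$ is feasible whenever the tube meets the goal.

For the second inequality, let $\mu$ be feasible with mass $N$. Choose $\beta\ge2$ with $C_0B\beta^{-\nu}\le R$. For a cube $Q$ of side $b$, let $Q^+$ be its $\beta b$-neighbourhood. Starting from $\mathcal S$, split a cube whenever
$$\beta b>1\qquad\text{or}\qquad\varepsilon(Q)^2\mu(Q^+)\ge\frac1{2m}.$$
At any point of an unsplit cube, (M1) realizes any error of size at most $\varepsilon(Q)$ by a function $h$ with $\|h\|\le R$ and $\|h\|_\mu^2<1/(2m)$. Hence $J_\mu<1/2$ on the tube, and the tube meets the goal.

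The first splitting rule contributes $O(B^{-2})$ to (9) for each black-box function. The children of a cube split by the second rule contribute at most $2^{d+2\nu+1}m\,\mu(Q^+)$. In each generation, the sets $Q^+$ have bounded overlap. The second rule requires $2mB^2b^{2\nu}N\ge1$, so it applies in only $O(\log(2+mB^2N))$ generations. Summing gives the bound. ∎

In particular, suppose $\|\phi_i\|\le B/2$ and take $R=B/2$. Then Algorithm 1 competes with every method that is valid under the *same* norm bound $B$. The price is a further factor $\tilde O(m)$ and an additive term $O(m/B^2)$ in the cost.

### 10.2 Some examples

Let all kernels be Matérn with smoothness $\nu$ and dimension at most $d$. In this subsection, constants may depend on $m$, $B$, $\sigma$, $\kappa$ and the kernels.

**One constraint, several formulas.** Let $\mathcal X=[0,1]^d$, $z_1=\phi_1(x_1)$ and $z_2=\phi_2(x)$, with $\phi_1\equiv\epsilon$ for small $\epsilon>0$ and $\phi_2\equiv0$. Each row of Table 2 has the same graph and the same constraint function $g\equiv\epsilon$. The last column follows from (9) and Theorems 7.1, 7.2 and 10.1.

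**Table 2.** Evaluations needed to detect infeasibility, up to logarithms.

| $G$ | The tube meets the goal when, everywhere | Evaluations |
|---|---|---|
| $z_1-z_2$ | $\varepsilon_1+\varepsilon_2<\epsilon$ | $\epsilon^{-2-d/\nu}$ |
| $z_1-z_2^2$ | $\varepsilon_1+\varepsilon_2^2<\epsilon$ | $\epsilon^{-2-1/\nu}+\epsilon^{-1-d/(2\nu)}$ |
| $z_1+z_2^2$ | $\varepsilon_1<\epsilon$ | $\epsilon^{-2-1/\nu}$ |
| $z_1-\lfloor z_2+\frac12\rfloor$ | $\varepsilon_1<\epsilon$ and $\varepsilon_2<\frac12$ | $\epsilon^{-2-1/\nu}$ |

A bound based on Lipschitz constants gives the first three rows the same exponent, and does not apply to the fourth.

**Lipschitz problems.** Suppose $f$ is bounded, $\tau^*\le f^*+1/T$, and (7) holds for $\phi$. A uniform mesh gives $\mathsf C(A_\epsilon,\tau^*)=O(\epsilon^{-2-d/\nu})$. By (6), the expected regret is $\tilde O(T^{(\nu+d)/(2\nu+d)})$. This matches the black-box lower bound of [25]. The exponent in [1] is $(2\nu+3d)/(4\nu+2d)$.

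**Calibration.** Let $f(x)=\sum_i\phi_i(x)^2$ have minimum $0\in\mathcal T$. A trajectory with $F\le0$ and $x\in A_\epsilon$ has an error larger than $\sqrt{\epsilon/m}$ in some coordinate. So $\mathsf C(A_\epsilon,0)=O(\epsilon^{-1-d/(2\nu)})$, and the same algorithm has expected regret $\tilde O(T^{d/(2\nu+d)})$.

**An optimum on a discontinuity.** Here $\mathsf C(A_\epsilon,\tau^*)$ can be infinite, because no finite budget rules out all decisions just beyond the jump. Suppose the inputs $s_i$ depend only on $x$, and $F,G$ are bounded. Run the algorithm with $F$ and $G$ replaced by their suprema over $\|z'-z\|_\infty\le\eta$, and let $\tau^*$ be the optimal level of this robust problem, assumed feasible. Let $A$ be the set of decisions that, in the original problem, are infeasible or have $f>\tau^*$. Every trajectory in $\mathcal R(A,\tau^*)$ has an error larger than $\eta$. So the expected number of plays in $A$ is $\tilde O(\eta^{-2-d/\nu})$.

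### 10.3 Limits of instance optimality

**Proposition 10.2.** Let $B=\sigma=1$ and $\delta\le1/20$. For each task below there is a family of instances, each of which is solved by a tailored method with $O(\log(1/\delta))$ evaluations, such that the stated bound holds for any single procedure with budget $T$.

(a) *The factor $m$ is necessary.* Detecting infeasibility with error $\delta$ requires $T\ge m\log(1/\delta)$.

(b) *Slack in the norm is necessary.* If tailored methods need only be valid under the norm bound $B$, detecting infeasibility can require $T\ge(1-2\delta)^2M$.

(c) *Finding one near-optimal decision cannot be instance-optimal.* On some instance, a $1/4$-optimal decision is found with probability at most $1/M+\sqrt{T/(4M)}$.

*Proof.* In each case the unknown is a vector. Let $\mathbf 1_j$ be the $j$-th unit vector, and let $n_j$ be the expected number of evaluations of coordinate $j$ on the zero instance. Then $\sum_jn_j\le T$ and $\mathrm{KL}(\mathbb P_0,\mathbb P_{\pm\mathbf 1_j})=n_j/2$.

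(a) Take $m$ unknown constants and $G=\max_iz_i$. The instance $0$ is feasible. The instance $\mathbf 1_j$ is infeasible, and evaluating $\phi_j$ alone shows this. A procedure correct on all these instances has $n_j/2\ge(1-\delta)\log(1/\delta)-\log2\ge\frac12\log(1/\delta)$ for every $j$.

(b) Take $m=1$, $\mathcal X=\mathcal S=[M]$, $k(s,s')=\mathbf 1\{s=s'\}$ and $G=z+1/2$. The instance $\mathbf 1_j$ is infeasible, while $-\mathbf 1_j$ is feasible. Under the norm bound $1$, checking $\phi(j)>0.9$ proves infeasibility. Some $j$ has $n_j\le T/M$. By Pinsker's inequality, the laws under $\pm\mathbf 1_j$ are then within total variation $\sqrt{T/M}$, which must be at least $1-2\delta$.

(c) Keep this kernel, and let $F=(z-1)^2$ with no constraint. On $\mathbf 1_j$, the only $1/4$-optimal decision is $j$. Since $F\ge0$, checking $|\phi(j)-1|\le1/2$ certifies it. By Pinsker's and Jensen's inequalities, the average over $j$ of $\mathbb P_{\mathbf 1_j}(\hat x=j)$ is at most $1/M+\sqrt{T/(4M)}$. ∎

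Part (c) explains the form of our optimization results. A white-box formula can make a solution easy to check and hard to find. The benchmark must therefore include the cost of ruling out the competing decisions, as $\mathcal V(\epsilon,f^*)$, $\mathcal R(A,\tau^*)$ and $\mathsf D_R$ do.

## 11 Conclusion

When black-box elements can be evaluated separately, the value of any white-box structure is captured by the convex program (1). One algorithm attains this value on every instance up to a factor $\tilde O(m)$, and its dual solutions bound regret and violation. Multiscale rounding extends the guarantee to identification of the optimal decision. It remains open to implement the design step efficiently, to obtain a stopping rule and a smaller overhead in Theorem 9.1, and to treat models that call one black-box function several times.
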